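\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}

\title{\large\textbf{Sharp Bounds for Fidelity Estimation of Arbitrary States\\ with Local Measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating the fidelity of an $n$-qubit state with a known pure target is easy if one can project onto the target, and much harder if the qubits are measured separately. Sun, Waite, Bremner, and Ferrie bounded the cost of doing so with non-adaptive Pauli measurements, under an assumption on the bias of their estimator. We reduce the factor $4^k$ in their theorem to $(13/8)^k$, which is sharp for that estimator. As a result, $\cO((13/8)^n\epsilon^{-2}\ln(2M/\delta))$ random Pauli measurements estimate the fidelities with any $M$ targets, with no assumption on bias or mixing time. The best base available from earlier work is $7/4$. Replacing the three Pauli bases by six other single-qubit bases lowers the base to $3/2$. A lower bound, matching in $n$, $\epsilon$ and $\delta$ up to a constant factor, shows that this is optimal among non-adaptive single-qubit measurements chosen independently of the target, even for targets with polynomial mixing time. Finally, if the bases may depend on the target, then $o(2^{n/2})$ non-adaptive single-qubit measurements suffice for every target at any fixed accuracy.
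\end{abstract}

\section{Introduction}
The quality of a state preparation is usually reported as the fidelity $\bra\psi\rho\ket\psi$ between the laboratory state $\rho$ and the intended state $\ket\psi$. The simplest way to collect data about it is to measure every qubit separately, in bases fixed in advance. If the bases do not depend on $\ket\psi$, one data set also serves many targets. We ask how many copies such an experiment needs when both $\rho$ and the targets are arbitrary.

\paragraph{Prior work.} Direct fidelity estimation~\cite{FL,dSLP} and Pauli classical shadows~\cite{HKP} handle every target with $\cO(2^n)$ copies at fixed accuracy. Acharya, Dharmavarapu, Liu, and Yu~\cite{ADLY} lowered the base for Pauli shadows to about $1.955$. In a study of distributed inner product estimation, Huang, Wang, and Xu~\cite[Eqs.~(18c), (20), (26)]{HWX} bounded the same second moment by $\cO((7/4)^n)$. This is the best worst-case bound we know of. Vairogs and Yan~\cite{VY} obtain a quadratic saving by amplitude estimation, which needs coherent multi-qubit operations.

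Typical targets are easier. Huang, Preskill, and Soleimanifar~\cite{HPS} certify almost all states with polynomially many copies, and constantly many are now known to suffice~\cite{CLS,Du}. Cao and Bai~\cite{CB} showed that separating two fixed fidelity thresholds for Haar-typical targets costs $\Theta(n^r)$ copies, where $r$ grows as the normalized gap between the thresholds shrinks. For some targets, non-adaptive certification already needs $2^{\Omega(n)}$ copies~\cite{GHO}.

Sun, Waite, Bremner, and Ferrie~\cite{SWBF} use the statistic of~\cite{HPS} as a fidelity estimator. Their main result (Theorem~2.1 there) states that
\begin{equation}\label{eq:source}
T=\cO\Big(4^k\,\frac{\max_i\tau_i^2}{(c_b\epsilon)^2}\ln\frac{2M}{\delta}\Big)
\end{equation}
copies suffice for $M$ targets with polynomial mixing times $\tau_i$, when $k$ qubits are measured in random Pauli bases and the others in the $Z$ basis. The parameter $c_b>0$ encodes the assumption that the bias is at most $(1-c_b/\tau_i)\epsilon$. Their proof ensures this by requiring $1-1/\tau_i\le(1-c_b/\tau_i)\epsilon$, which forces $\tau_i<1/(1-\epsilon)$.

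\paragraph{Contributions.} We sharpen~\eqref{eq:source} and determine what replaces it when the assumption is dropped.
\begin{itemize}
\item \textbf{The exact variance exponent}: The factor $4^k$ becomes $(13/8)^k$, and this base is sharp for the estimator. The case $k=n$ covers all targets without bias.
\item \textbf{An optimal protocol}: Six single-qubit bases give unbiased estimators with variance at most $(3/2)^n$.
\item \textbf{A matching lower bound}: Order $(3/2)^n\epsilon^{-2}\ln(1/\delta)$ copies are necessary for target-independent non-adaptive measurements, and also for adaptive Pauli measurements. The hard targets have polynomial mixing time.
\item \textbf{A quadratic saving for a known target}: Non-adaptive bases tailored to the target achieve a base below $\sqrt2$.
\end{itemize}

\subparagraph{Outline.} Section~\ref{sec:results} states the theorems. Section~\ref{sec:procedure} gives the protocols and the two main lemmas, and Section~\ref{sec:discussion} describes what remains open. Appendices~\ref{app:pauli} to~\ref{app:aware} prove the four theorems in order.

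\section{Main Results}\label{sec:results}
Throughout, $\rho$ is an unknown $n$-qubit state, $\ket{\psi_1},\dots,\ket{\psi_M}$ are known pure states, $F_i=\bra{\psi_i}\rho\ket{\psi_i}$, and $\epsilon,\delta\in(0,1)$. Our first theorem concerns the procedure of~\cite{SWBF}, recalled below as Protocol~\ref{prot:pauli}. It produces one number $\omega^{(i)}$ for each copy and each target.

\begin{theorem}[Sample Complexity with Pauli Measurements]\label{thm:pauli}
For all $\rho$, all targets and all $1\le k\le n$, we have $\E[(\omega^{(i)})^2]\le(13/8)^k$. Consequently:
\begin{enumerate}
\item[(a)] Under the bias assumption of~\cite{SWBF}, the bound~\eqref{eq:source} holds with $(13/8)^k$ in place of $4^k$.
\item[(b)] With $k=n$ and no assumption on the targets,
\[
T=\cO\Big(\Big(\frac{13}{8}\Big)^n\frac{1}{\epsilon^2}\ln\frac{2M}{\delta}\Big)
\]
copies suffice to estimate all $F_i$ within $\epsilon$, with probability at least $1-\delta$.
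\end{enumerate}
The base is sharp: for $k=n$ there are a state and a target with $\Var(\omega)\ge\frac14(13/8)^n-1$.
\end{theorem}

The second moment is the expectation of the $k$th tensor power of a three-qubit operator. Appendix~\ref{app:pauli} removes the factors one at a time, replacing each by a larger separable operator. A different choice of bases and estimator does better.

\begin{theorem}[Optimal Target-Independent Estimation]\label{thm:six}
Measure each qubit in the eigenbasis of an independent, uniformly random one of the six observables
\[
(X\pm Y)/\sqrt2,\qquad(Y\pm Z)/\sqrt2,\qquad(Z\pm X)/\sqrt2 .
\]
Then the fidelity with any pure target has an unbiased single-copy estimator whose second moment is at most $(3/2)^n$ in every state. Consequently Protocol~\ref{prot:six} estimates all $F_i$ within $\epsilon$, with probability at least $1-\delta$, from
\[
T=\cO\Big(\Big(\frac32\Big)^n\frac{1}{\epsilon^2}\ln\frac{2M}{\delta}\Big)
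\]
copies.
\end{theorem}

For the lower bound we recall the Markov chain of~\cite{HPS,SWBF}. Let $\pi(x)=|\langle x|\psi\rangle|^2$ and $N=\sum_{r=1}^k\binom nr$. The chain moves from $x$ to a string $y\ne x$ within Hamming distance $k$ with probability $\pi(y)/[N(\pi(x)+\pi(y))]$. As in~\cite{SWBF}, the mixing time $\tau$ is its inverse spectral gap.

\begin{theorem}[Lower Bound for Rapidly Mixing Targets]\label{thm:lower}
Let $\epsilon\le1/20$ and $\delta<1/4$. Suppose a protocol measures $T$ copies one after another and, for every $\rho$ and every target with $\tau\le4n^2(n+1)N$, estimates the fidelity within $\epsilon$ with probability at least $1-\delta$. Suppose also that one of the following holds:
\begin{enumerate}
\item[(a)] each qubit is measured in a Pauli basis, which may depend on the target and on all earlier outcomes;
\item[(b)] each copy is measured by a product of single-qubit POVMs, chosen (possibly at random) independently of the target and of the outcomes.
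\end{enumerate}
Then
\[
T\ge\Big(\frac32\Big)^n\frac{1}{200\,\epsilon^2}\ln\frac{1}{4\delta}.
\]
\end{theorem}

Thus Theorem~\ref{thm:six} is optimal in $n$, $\epsilon$ and $\delta$, up to a constant factor. For constant $k$ the hard targets have $\tau=\cO(n^{k+3})$. Polynomial mixing time alone therefore does not make fidelity estimation efficient, and the bias assumption behind~\eqref{eq:source} cannot simply be removed.

The lower bound fails for bases that are both non-Pauli and dependent on the target.

\begin{theorem}[Target-Dependent Estimation]\label{thm:aware}
Let $\kappa=(3+\sqrt7)/4<1.4115<\sqrt2$. For every pure target there is a distribution over product bases such that measuring
\[
T=\cO\Big(\kappa^n\exp\big(3n^{2/3}\ln^{1/3}(2/\epsilon)\big)\frac{1}{\epsilon^2}\ln\frac2\delta\Big)
\]
copies, in independent bases from this distribution, estimates the fidelity within $\epsilon$ with probability at least $1-\delta$. In particular, $T=o(2^{n/2})$ for fixed $\epsilon$ and $\delta$.
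\end{theorem}

\section{Fidelity Estimation and Performance Guarantees}\label{sec:procedure}
\subsection{Fidelity Estimation Procedure}

\begin{protocol}[Pauli measurements~\cite{HPS,SWBF}]\label{prot:pauli}\leavevmode\\
\textbf{Inputs:} $T$ copies of $\rho$, the targets, and $k$.\quad\textbf{Output:} Estimates of $F_1,\dots,F_M$.
\begin{enumerate}
\item \textbf{Measurement.} For each copy, draw a uniformly random set $A$ of $k$ qubits. Read the other qubits in the $Z$ basis, with result $z$. Read each $j\in A$ in an independent, uniformly random Pauli basis, and let $\Pi_j$ be the observed projector.
\item \textbf{Overlap.} Let $\ket{\phi_i}$ be the normalization of $(I_A\otimes\bra z)\ket{\psi_i}$, or $0$ if this vector vanishes. Set $\omega^{(i)}=\bra{\phi_i}\bigotimes_{j\in A}(3\Pi_j-I)\ket{\phi_i}$.
\item \textbf{Estimation.} Return the median of means of the values $\omega^{(i)}$.
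\end{enumerate}
\end{protocol}

For $k=n$ this is the classical shadow estimator~\cite{HKP}, and $\E\,\omega^{(i)}=F_i$.

To describe other bases, let $\sigma=(X,Y,Z)$, and let $\nu_1,\dots,\nu_n$ be finitely supported distributions of unit vectors in $\mathbb R^3$. On qubit $j$ we draw $u_j\sim\nu_j$ and measure $u_j\cdot\sigma$, with result $x_j=\pm1$. The record $s=(u_j,x_j)_{j\le n}$ has POVM element
\[
E_s=\bigotimes_j\nu_j(u_j)\,\frac{I+x_j\,u_j\cdot\sigma}{2}.
\]
An \emph{estimator} for an operator $O$ is a complex function $g$ with $\sum_sg(s)E_s=O$. Equivalently, $\E_\rho\,g=\Tr(\rho O)$ for every $\rho$.

\begin{protocol}[Six bases]\label{prot:six}\leavevmode\\
\textbf{Inputs:} $T$ copies of $\rho$ and the targets.\quad\textbf{Output:} Estimates of $F_1,\dots,F_M$.
\begin{enumerate}
\item \textbf{Measurement.} Measure each copy as in Theorem~\ref{thm:six}, obtaining a record $s$.
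\item \textbf{Optimization.} For each $i$, find a real estimator $g_i$ for $\proj{\psi_i}$ that minimizes $\|\sum_sg_i(s)^2E_s\|_\infty$.
\item \textbf{Estimation.} Return the median of means of the values $g_i(s)$.
\end{enumerate}
\end{protocol}

Step~2 is a convex program in $12^n$ variables and does not involve the data. Optimizing the estimator for a given state goes back to D'Ariano and Perinotti~\cite{DP}, and minimax programs of this kind appear in~\cite{CMD,CL}. What we add is the choice of bases and the bound on the optimal value.

\paragraph{Analysis.} Suppose a real random variable has second moment at most $V$. By Chebyshev's inequality, a mean of $\lceil4V/\epsilon^2\rceil$ samples misses the expectation by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of $B$ such means does so with probability at most $e^{-B/8}$. Hence
\begin{equation}\label{eq:mom}
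T=\lceil4V/\epsilon^2\rceil\,\lceil8\ln(M/\delta)\rceil
\end{equation}
copies suffice for $M$ expectations at once. Each upper bound thus reduces to a bound on $V$.

\subsection{Separable Majorants}
On three qubits put $S_{ij}=X_iX_j+Y_iY_j+Z_iZ_j$ and
\[
K=\tfrac14\,(5I+S_{12}+S_{13}-S_{23}).
\]
This operator governs the second moment of Protocol~\ref{prot:pauli}. Call an operator \emph{separable} if it is a sum of terms $A_1\otimes A_2\otimes A_3$ with all $A_i\succeq0$. For a separable operator, the largest expectation in a product state is multiplicative under tensor powers; see Harrow and Montanaro~\cite{HM}. We adapt that argument to $K$ by using a separable upper bound that depends on the current one-qubit marginals.

\begin{lemma}[Separable Majorant]\label{lem:majorant}
For any qubit states $\alpha_1,\alpha_2,\alpha_3$ there is a separable $K'\succeq K$ with $\Tr[K'(\alpha_1\otimes\alpha_2\otimes\alpha_3)]\le13/8$.
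\end{lemma}

\subsection{Dominating Forms}
Regard operators as vectors with inner product $\langle O,O'\rangle=\Tr(O^\dagger O')$. Theorems~\ref{thm:six} and~\ref{thm:aware} rest on the following one-qubit condition.

\begin{definition}[Dominating Form]\label{def:dom}
Let $\Gamma=\E_{u\sim\nu}[uu^{\mathsf T}]$ be invertible. A positive definite linear map $H$ on $2\times2$ matrices \emph{dominates} $\nu$ if
\begin{equation}\label{eq:dom}
|o_0+o\cdot r|^2+\E_{u\sim\nu}\Big[|u\cdot\Gamma^{-1}o|^2\big(1-(u\cdot r)^2\big)\Big]\le\langle O,HO\rangle
\end{equation}
for all $O=o_0I+o\cdot\sigma$ with $(o_0,o)\in\mathbb C^4$, and all $r\in\mathbb R^3$ with $|r|\le1$. The dot product is bilinear.
\end{definition}

\begin{lemma}[Tensorization]\label{lem:tensor}
If $H_j$ dominates $\nu_j$ for each $j$, then every $n$-qubit operator $O$ has an estimator $g$ with
\[
\max_\rho\E_\rho|g|^2\le\langle O,(H_1\otimes\cdots\otimes H_n)O\rangle .
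\]
\end{lemma}

The left side of~\eqref{eq:dom} is the second moment of an estimator that subtracts the mean of the outcome, for a known Bloch vector $r$. If $\rho$ were known, we could do this on each qubit in turn, using its state conditioned on the earlier outcomes. A minimax argument then removes the need to know $\rho$. The proof is in Appendix~\ref{app:six}.

\section{Discussion}\label{sec:discussion}
For non-adaptive single-qubit measurements that ignore the target, the worst-case cost of estimating one fidelity is $\Theta((3/2)^n\epsilon^{-2}\ln(1/\delta))$ for small $\epsilon$ and $\delta$. For Pauli measurements we have found the exact exponent of the standard estimator, but not that of the best estimator, whose base lies between $3/2$ and $13/8$. The proof of Theorem~\ref{thm:six} does not close this gap, because the inequality in~\eqref{eq:fourth} below fails for the Pauli axes at $o=r=(1,1,1)/\sqrt3$. We do not claim that the base $\kappa$ or the factor $\ln M$ is optimal.

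Our results count copies. At $k=n$, Protocol~\ref{prot:pauli} uses all $2^n$ amplitudes of the target, and Protocol~\ref{prot:six} solves a program of size $2^{\cO(n)}$. Theorem~\ref{thm:aware} is an existence result, and its advantage is asymptotic.

\appendix
\section{The Variance of the Pauli Estimator}\label{app:pauli}
\subsection{The Second Moment}
Let $\mathbb F=(I+S_{23})/2$ swap qubits $2$ and $3$. Summing over the six Pauli eigenprojectors $\Pi$, define
\[
K_0=\tfrac13\sum_\Pi\Pi\otimes(3\Pi-I)\otimes(3\Pi-I)=\tfrac14(I+S_{12}+S_{13}+3S_{23}).
\]
This is the operator in~\cite[Eq.~(20)]{HWX}. Also put $\Lambda=3I+S_{23}-2S_{12}-2S_{13}$.

On the symmetric subspace of three qubits every $S_{ij}$ equals $I$, so $K_0\mathbb F=K=\frac32I$ and $\Lambda=0$. On its orthogonal complement $S_{12}+S_{13}+S_{23}=-3I$, so $K_0=\mathbb F-I$, $K=I-\mathbb F$ and $\Lambda=6(I+\mathbb F)$. Hence, on the whole space,
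\[
K_0\mathbb F=K,\qquad K\succeq0,\qquad\Lambda\succeq0 .
\]
Let $\hat\rho=\bigotimes_j(3\Pi_j-I)$ come from a random Pauli measurement of a $k$-qubit state $\rho$. For unit vectors $\phi,\chi$ we have $|\bra\phi\hat\rho\ket\chi|^2=\bra{\phi,\chi}(\hat\rho\otimes\hat\rho)\mathbb F^{\otimes k}\ket{\phi,\chi}$. Averaging gives
\begin{equation}\label{eq:moment}
\E\,|\bra\phi\hat\rho\ket\chi|^2=\Tr\big[K^{\otimes k}(\rho\otimes\proj\phi\otimes\proj\chi)\big],
\end{equation}
where the $j$th factor $K$ acts on the $j$th qubit of each of the three registers.

\subsection{Proof of Lemma~\ref{lem:majorant}}
For a triple $v=(v_1,v_2,v_3)$ of vectors in the unit ball, put
\[
P(v)=\frac{I-v_1\cdot\sigma}2\otimes\frac{I+v_2\cdot\sigma}2\otimes\frac{I+v_3\cdot\sigma}2 .
\]
Choose $v$ with $P(v)=\alpha_1\otimes\alpha_2\otimes\alpha_3$. Let $\eta_i=1-|v_i|^2$, $\eta=\sum_i\eta_i$, $h=|v_1+v_2+v_3|$, and
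\[
D=\eta+h^2=3+2\sum_{i<j}v_i\cdot v_j .
\]
Then
\begin{equation}\label{eq:KP}
\Tr[KP(v)]=\tfrac14\Big(5-\sum_{i<j}v_i\cdot v_j\Big)=\frac{13-D}8 .
\end{equation}

Let $\mathcal G$ be the group of $24$ matrices that permute the coordinates of $\mathbb R^3$ cyclically and change their signs arbitrarily. It contains $-I$, and the average of $(Ra)(Rb)^{\mathsf T}$ over $R\in\mathcal G$ is $(a\cdot b)I/3$. So for every triple $u$ of unit vectors,
\begin{equation}\label{eq:orbit}
\sum_{R\in\mathcal G}P(Ru)=3I-(u_1\cdot u_2)S_{12}-(u_1\cdot u_3)S_{13}+(u_2\cdot u_3)S_{23}.
\end{equation}

\noindent\textbf{Case 1: $D\ge1/5$.} Take $K'=K+\Lambda/48\succeq K$. Then
\[
48K'=63I+10S_{12}+10S_{13}-11S_{23}.
\]
There are unit vectors with $u_1\cdot u_2=u_1\cdot u_3=-\frac{10}{21}$ and $u_2\cdot u_3=-\frac{11}{21}$, because $1-\frac{11}{21}\ge2(\frac{10}{21})^2$ makes this Gram matrix positive semidefinite. For these vectors $48K'$ is $21$ times~\eqref{eq:orbit}, so $K'$ is separable. Since $\Tr[\Lambda P(v)]=D-v_2\cdot v_3\le D+1$, equation~\eqref{eq:KP} gives
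\[
\Tr[K'P(v)]\le\frac{13}8+\frac{1-5D}{48}\le\frac{13}8 .
\]

\noindent\textbf{Case 2: $D<1/5$.} Call a triple $u$ of unit vectors \emph{equilateral} if all its pairwise inner products are $-\frac12$. For such a triple, \eqref{eq:orbit} equals $2K+\frac12I$. Hence
\[
K'=K+\tfrac14\big(I-P(u)\big)=\tfrac14P(u)+\tfrac12\sum_{R\ne I}P(Ru)
\]
is separable and satisfies $K'\succeq K$. Put $L=\sum_iu_i\cdot v_i$. We have
\[
1-\Tr[P(u)P(v)]=1-\prod_i\frac{1+u_i\cdot v_i}2\le\frac{3-L}2,
\]
so $\Tr[K'P(v)]\le(13-D+3-L)/8$. It remains to find an equilateral $u$ with $L\ge3-D$.

Let $c=\frac13\sum_iv_i$, and let $W$ be the matrix with columns $w_i=v_i-c$. It annihilates $(1,1,1)$. So it has a singular value decomposition $W=s_1x_1y_1^{\mathsf T}+s_2x_2y_2^{\mathsf T}$ in which $y_1,y_2$ are an orthonormal basis of $(1,1,1)^\perp$. The columns $u_i$ of $\sqrt{3/2}\,(x_1y_1^{\mathsf T}+x_2y_2^{\mathsf T})$ are equilateral and sum to zero, so $L=\sqrt{3/2}\,(s_1+s_2)$. Write
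\[
p=s_1^2+s_2^2=3-\eta-h^2/3\ge14/5,\qquad t=|s_1^2-s_2^2| .
\]
Then
\begin{equation}\label{eq:L}
L^2=\tfrac32\Big(p+\sqrt{p^2-t^2}\Big)\ge3p-\frac{3t^2}{2p}\ge9-3\eta-h^2-\frac{15}{28}t^2 .
\end{equation}

We now bound $t$. For some $\vartheta$, and $\vartheta_i=\vartheta+2\pi i/3$, the squared coordinates of $y_1$ and $y_2$ are $\frac23\cos^2\vartheta_i$ and $\frac23\sin^2\vartheta_i$. Thus $|w_i|^2-p/3=\frac13(s_1^2-s_2^2)\cos2\vartheta_i$, and these three numbers form a vector of norm $t/\sqrt6$. On the other hand, expanding $|v_i|^2=|w_i+c|^2$ and subtracting the mean over $i$ gives
\[
|w_i|^2-p/3=-(\eta_i-\eta/3)-2\,w_i\cdot c .
\]
Since $\eta_i\ge0$, the vector $(\eta_i-\eta/3)_i$ has norm at most $\sqrt{2/3}\,\eta$. For three numbers in $[-1,1]$, the squared deviations from their mean sum to at most $8/3$; by convexity it suffices to check the values $\pm1$. So $(w_i\cdot c)_i$ has norm at most $\sqrt{8/3}\,|c|$, where $|c|=h/3$. Altogether, $t\le2\eta+\frac83h$.

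By the Cauchy--Schwarz inequality and $\eta\le1/5$,
\[
t^2\le\Big(\frac{14}5\eta+\frac{24}5h^2\Big)\Big(\frac{10}7\eta+\frac{40}{27}\Big)\le\frac{28}{15}\Big(\frac{14}5\eta+\frac{24}5h^2\Big).
\]
Inserting this in~\eqref{eq:L} yields $L^2\ge9-6D+D/5\ge(3-D)^2$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:pauli}}
We show by induction on $k$ that all positive semidefinite $k$-qubit operators $\rho_1,\rho_2,\rho_3$ satisfy
\begin{equation}\label{eq:mult}
\Tr\big[K^{\otimes k}(\rho_1\otimes\rho_2\otimes\rho_3)\big]\le(13/8)^k\prod_i\Tr\rho_i .
\end{equation}
The case $k=0$ is trivial. For the inductive step we may assume $\Tr\rho_i=1$. Let $\alpha_i$ be the marginal of $\rho_i$ on its first qubit, and take $K'=\sum_lA_{1l}\otimes A_{2l}\otimes A_{3l}$ from Lemma~\ref{lem:majorant}. Since $K\succeq0$, we have $K^{\otimes k}\preceq K'\otimes K^{\otimes(k-1)}$. The operators $\rho_{il}=\Tr_1[(A_{il}\otimes I)\rho_i]$ are positive semidefinite and have trace $\Tr(A_{il}\alpha_i)$. So the left side of~\eqref{eq:mult} is at most
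\[
\sum_l\Tr\big[K^{\otimes(k-1)}(\rho_{1l}\otimes\rho_{2l}\otimes\rho_{3l})\big]\le(13/8)^{k-1}\Tr[K'(\alpha_1\otimes\alpha_2\otimes\alpha_3)]\le(13/8)^k .
\]

In Protocol~\ref{prot:pauli}, condition on $A$ and $z$. Equations~\eqref{eq:moment} and~\eqref{eq:mult}, applied to the conditional state on $A$ with $\phi=\chi=\phi_i$, give $\E[(\omega^{(i)})^2]\le(13/8)^k$. Part~(a) follows from~\eqref{eq:mom} with accuracy $c_b\epsilon/\max_i\tau_i$. Part~(b) follows with accuracy $\epsilon$.

For sharpness, take an equilateral $u$ and write $P(u)=\alpha_1\otimes\alpha_2\otimes\alpha_3$. Let $\rho=\alpha_1^{\otimes n}$, $\proj\phi=\alpha_2^{\otimes n}$ and $\proj\chi=\alpha_3^{\otimes n}$. Here $D=0$, so~\eqref{eq:moment} equals $(13/8)^n$. With $\xi_l=\phi+\mathrm i^l\chi$, polarization gives
\[
\bra\phi\hat\rho\ket\chi=\tfrac14\sum_{l=0}^3\mathrm i^{-l}\bra{\xi_l}\hat\rho\ket{\xi_l},\qquad\tfrac14\sum_{l=0}^3\|\xi_l\|^2=2 .
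\]
By the triangle inequality in $L^2$, one of the targets $\xi_l/\|\xi_l\|$ has $\E\,\omega^2\ge\frac14(13/8)^n$. Its mean lies in $[0,1]$, which gives the bound on the variance. \qed

\section{Optimal Estimation with Six Bases}\label{app:six}
\subsection{Proof of Lemma~\ref{lem:tensor}}
We first show, by induction on $n$, that for each fixed $\rho$ there is an estimator $g$ for $O$ with $\E_\rho|g|^2\le\langle O,\bigotimes_jH_j\,O\rangle$. This $g$ may depend on $\rho$, but it must be unbiased in every state. The case $n=0$ is trivial.

Let $r$ be the Bloch vector of the first qubit of $\rho$. For a record $s=(u,x)$ on that qubit, with POVM element $E_s$ and probability $p_s$, define a linear functional on $2\times2$ matrices by
\[
\lambda_s(o_0I+o\cdot\sigma)=o_0+o\cdot r+(u\cdot\Gamma^{-1}o)(x-u\cdot r).
\]
Because $\E_u[(u\cdot\Gamma^{-1}o)\,u]=o$, we have $\sum_s\lambda_s(B)E_s=B$ for every $2\times2$ matrix $B$. Given $u$, the outcome $x$ has mean $u\cdot r$ and variance $1-(u\cdot r)^2$. So $\sum_sp_s|\lambda_s(o_0I+o\cdot\sigma)|^2$ is the left side of~\eqref{eq:dom}, which means that $\sum_sp_s\lambda_s^\dagger\lambda_s\preceq H_1$.

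Put $O_s=(\lambda_s\otimes\mathrm{id})(O)$, so that $O=\sum_sE_s\otimes O_s$. Let $\rho_s$ be the state of the other qubits given $s$, chosen arbitrarily if $p_s=0$. Let $g_s$ be the estimator for $O_s$ that the inductive hypothesis provides for $\rho_s$. Then $g(s,s')=g_s(s')$ is an estimator for $O$. With $H'=H_2\otimes\cdots\otimes H_n$,
\[
\E_\rho|g|^2\le\sum_sp_s\langle O_s,H'O_s\rangle=\Big\langle O,\Big(\sum_sp_s\lambda_s^\dagger\lambda_s\otimes H'\Big)O\Big\rangle\le\langle O,(H_1\otimes H')O\rangle .
\]
This completes the induction.

The function $(g,\rho)\mapsto\E_\rho|g|^2$ is continuous, convex in $g$ on the affine space of estimators for $O$, and linear in $\rho$ on the compact convex set of states. Under these conditions Sion's minimax theorem~\cite{Sion} gives
\[
\inf_g\max_\rho\E_\rho|g|^2=\max_\rho\inf_g\E_\rho|g|^2 .
\]
We have just bounded the right side. The infimum on the left is attained, because the second moment in the maximally mixed state is a positive definite form in $g$. \qed

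\subsection{Proof of Theorem~\ref{thm:six}}
Let $\nu$ be uniform on the six axes $(e_i\pm e_j)/\sqrt2$ with $i<j$. Then $\Gamma=I/3$, and
\begin{equation}\label{eq:fourth}
\begin{aligned}
9\,\E\big[|u\cdot o|^2(u\cdot r)^2\big]
&=\frac34\sum_{i<j}\Big(|o_ir_i+o_jr_j|^2+|o_ir_j+o_jr_i|^2\Big)\\
&=\frac32|o\cdot r|^2+\frac34\sum_{i\ne j}|o_i|^2r_j^2\ \ge\ \frac32|o\cdot r|^2 .
\end{aligned}
\end{equation}
The Cauchy--Schwarz inequality gives $|o_0+o\cdot r|^2\le3|o_0|^2+\frac32|o\cdot r|^2$. So the left side of~\eqref{eq:dom} is at most $3|o_0|^2+3|o|^2=\frac32\langle O,O\rangle$, and $\frac32\,\mathrm{id}$ dominates $\nu$.

Apply Lemma~\ref{lem:tensor} to $O=\proj{\psi_i}$. The real part of the resulting estimator is again an estimator for $O$, and its second moment is at most $(3/2)^n$ in every state. The objective in Protocol~\ref{prot:six} is the largest second moment over all states, so $g_i$ obeys the same bound. Now use~\eqref{eq:mom}. \qed

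\section{The Lower Bound}\label{app:lower}
\subsection{A Rapidly Mixing Target}
Let $\ket a,\ket b$ be the eigenvectors of $m\cdot\sigma$ for $m=(1,1,1)/\sqrt3$. Put
\[
\ket{G_\pm}=\frac{\ket a^{\otimes n}\pm\ket b^{\otimes n}}{\sqrt2},\qquad
C=\proj{G_+}-\proj{G_-}=(\ket a\bra b)^{\otimes n}+(\ket b\bra a)^{\otimes n}.
\]
Let $\ket\psi$ have the same phases as $\ket{G_+}$ in the computational basis (arbitrary where the amplitude vanishes), and probabilities
\[
\pi(x)=\frac34|\langle x|G_+\rangle|^2+\frac{1}{4(n+1)\binom n{|x|}} .
\]
Then $\langle G_+|\psi\rangle\ge\sqrt{3/4}$, so $\bra\psi C\ket\psi\ge\frac34-\frac14=\frac12$.

We bound $\tau$ by the standard method of random paths~\cite{Sinclair}. Draw $x,y\sim\pi$ independently, and flip the bits on which they differ in uniformly random order. Let $N_t$ be the number of hypercube edges between Hamming weights $t$ and $t+1$. The distribution $\pi$ is invariant under permutations of the bits, and the path has at most $n$ edges. So each of these $N_t$ edges is used with probability at most $n/N_t$. For any real function $f$, the Cauchy--Schwarz inequality along the path gives
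\[
\Var_\pi f=\tfrac12\E\,(f(x)-f(y))^2\le\frac{n^2}2\sum_e\frac{(\nabla_ef)^2}{N_{t(e)}},
\]
where $e$ runs over hypercube edges and $\nabla_ef$ is the difference of $f$ across $e$.

Since $N_t\ge\max\{\binom nt,\binom n{t+1}\}$, the stationary flow across $e=\{x,y\}$ is
\[
\frac{\pi(x)\pi(y)}{N(\pi(x)+\pi(y))}\ge\frac{\min\{\pi(x),\pi(y)\}}{2N}\ge\frac1{8N(n+1)N_{t(e)}} .
\]
So $\Var_\pi f$ is at most $4n^2(n+1)N$ times the Dirichlet form of the chain. This proves $\tau\le4n^2(n+1)N$. A Pauli string $Q$ only translates $\pi$, so $Q\ket\psi$ has the same mixing time.

\subsection{Proof of Theorem~\ref{thm:lower}}
Consider
\[
\rho_0=\frac{I}{2^{n+1}}+\frac14\big(\proj{G_+}+\proj{G_-}\big),\qquad\rho_1=\rho_0+5\epsilon C .
\]
Both are states, since $5\epsilon\le1/4$. Their fidelities with $\ket\psi$ differ by more than $2\epsilon$, so the protocol distinguishes them with both error probabilities at most $\delta$. The Bretagnolle--Huber inequality~\cite{Tsybakov} says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the relative entropy between the two distributions of the data. Hence $\mathrm{KL}\ge\ln(1/(4\delta))$.

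After refinement, the measurement on one copy has elements $w_s\proj s$, where each $\ket s$ is a product state with Bloch vectors $u_{s,j}$, and $\sum_sw_s=2^n$. We have
\[
\bra s\rho_0\ket s\ge2^{-n-1},\qquad\bra sC\ket s^2\le4\prod_j\frac{1-(u_{s,j}\cdot m)^2}4 .
\]
Relative entropy is at most the $\chi^2$-divergence, so this copy contributes at most
\begin{equation}\label{eq:chi}
\sum_sw_s\frac{25\epsilon^2\bra sC\ket s^2}{\bra s\rho_0\ket s}\le200\,\epsilon^2\sum_s\frac{w_s}{2^n}\prod_j\big(1-(u_{s,j}\cdot m)^2\big).
\end{equation}

In case~(a), every $u_{s,j}$ lies on a coordinate axis, however it was chosen. Each product in~\eqref{eq:chi} then equals $(2/3)^n$, and the chain rule gives $\mathrm{KL}\le200\,\epsilon^2(2/3)^nT$.

In case~(b), conjugate $\psi$, $\rho_0$ and $\rho_1$ by a uniformly random Pauli string $Q$. On each qubit this replaces $m$ by an independent random vector $m_j$ with $\E[m_jm_j^{\mathsf T}]=I/3$. The measurements do not depend on $Q$, so each product in~\eqref{eq:chi} has mean $(2/3)^n$. Hence the same bound on $\mathrm{KL}$ holds for some fixed $Q$.

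In both cases, comparing the two bounds on $\mathrm{KL}$ proves the theorem. \qed

\section{Target-Dependent Bases}\label{app:aware}
The proof has three steps. We construct a one-qubit measurement with a preferred axis. We then reduce the theorem by duality to a statement about operators of bounded trace norm. Finally we choose the axes by conditioning on a small set of qubits.

\subsection{An Anisotropic Measurement}
Identify a matrix $O$ with the bipartite vector $\sum_{x,y}O_{xy}\ket x\ket y$. A map $H$ on $2\times2$ matrices is then a two-qubit operator.

\begin{lemma}\label{lem:aniso}
Let $\Omega$ be a two-qubit state with marginals $\alpha$ and $\beta$. There are a distribution $\nu$ and a map $H$ dominating it such that
\[
\Tr(\Omega\ln H)\le\ln\kappa+\tfrac15\|\Omega-\alpha\otimes\beta\|_1 .
\]
\end{lemma}

\begin{proof}
Put $q=2\sqrt7-5\in(0,\frac13)$ and $\gamma=1/(2-q)$. Let $\zeta$ take the values $q,1,0$ with probabilities $\gamma$, $(1-\gamma)q$ and $(1-\gamma)(1-q)$. Then $\E\,\zeta=q$ and
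\[
\frac{\E\,\zeta^2}{q^2}=\frac\gamma q\ge3\gamma,\qquad
\frac{\E\,\zeta(1-\zeta)}{q(1-q)}=\gamma,\qquad
\frac{\E\,(1-\zeta)^2}{(1-q)^2}=2\gamma .
\]
Let $e\in\mathbb R^2$ be an independent, uniformly random vertex of a regular pentagon on the unit circle. Let $\nu$ be the law of $u=(\sqrt{1-\zeta}\,e,\sqrt\zeta)$. Then $\Gamma=\mathrm{diag}(\frac{1-q}2,\frac{1-q}2,q)$.

Take real $o=(o_\perp,o_3)$ and $r=(r_\perp,r_3)$, and put $y=o_3r_3$ and $y'=o_\perp\cdot r_\perp$. As a function of the angle of $e$, the product $(u\cdot\Gamma^{-1}o)(u\cdot r)$ is a sum of harmonics of orders $0$, $1$ and $2$. These are orthogonal on the pentagon.
\begin{itemize}
\item The constant term is $\frac\zeta qy+\frac{1-\zeta}{1-q}y'$.
\item The first harmonic is $\sqrt{\zeta(1-\zeta)}\;e\cdot\big(\frac{o_3r_\perp}q+\frac{2r_3o_\perp}{1-q}\big)$. Since $|a+b|^2\ge4\,a\cdot b$, its mean square is at least $\frac{4\zeta(1-\zeta)}{q(1-q)}yy'$.
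\item The second harmonic has amplitude $\frac{1-\zeta}{1-q}|o_\perp||r_\perp|$, so its mean square is at least $\frac12\big(\frac{1-\zeta}{1-q}\big)^2y'^2$.
\end{itemize}
Averaging over $\zeta$ gives
\[
\E\big[|u\cdot\Gamma^{-1}o|^2(u\cdot r)^2\big]\ge3\gamma\,(y^2+2yy'+y'^2)=3\gamma\,|o\cdot r|^2 .
\]
The outer inequality extends to complex $o$ by adding real and imaginary parts.

Since $\frac{1+q}3+\frac1{3\gamma}=1$, we have $|o_0+o\cdot r|^2\le\frac3{1+q}|o_0|^2+3\gamma|o\cdot r|^2$. So $\nu$ is dominated by the map $H$ whose eigenvalues on $I,Z,X,Y$ are
\[
h_I=\frac3{2(1+q)},\qquad h_Z=\frac1{2q},\qquad h_X=h_Y=\frac1{1-q}=\kappa .
\]
The relation $q^2+10q=3$ says exactly that $h_Ih_Z=\kappa^2$. With $\theta=\ln(h_Z/\kappa)=0.1949\ldots<\frac15$, it follows that
\[
\ln H=(\ln\kappa)\,I-\theta G,\qquad G=\ket{00}\bra{11}+\ket{11}\bra{00}.
\]

Rotating the measurement by a unitary $U$ conjugates $H$ by $U\otimes\overline U$, so we may assume that $\alpha$ is diagonal. Then $\Tr[G(\alpha\otimes\beta)]=0$. Since $\|G\|_\infty=1$, the lemma follows.
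\end{proof}

\subsection{Reduction by Duality}
Let $\ell=\ln(2/\epsilon)$. If $\ell>n$, Theorem~\ref{thm:aware} follows from Theorem~\ref{thm:six}. Otherwise put $m=\lceil n^{2/3}\ell^{1/3}\rceil\le n$ and
\[
V=3^m\kappa^n\exp\Big(\tfrac65\,n\sqrt{\ell/m}\Big)\le3\kappa^n\exp\big(3n^{2/3}\ell^{1/3}\big).
\]
Let $\mathcal K$ be the set of operators that have an estimator with second moment at most $1$ in every state, for some finitely supported distribution over product bases. It contains $0$. It is convex, because we may choose at random between two such schemes.

It suffices to show that $\proj\psi$ lies within $\epsilon/2$, in operator norm, of an element of $\sqrt V\,\mathcal K$. The real part of the corresponding estimator then has bias at most $\epsilon/2$ and second moment at most $V$, and~\eqref{eq:mom} with accuracy $\epsilon/2$ gives the theorem.

Suppose this fails. Separate $\proj\psi$ from the convex set $\sqrt V\,\mathcal K+\{B:\|B\|_\infty\le\epsilon/2\}$. This gives an operator $\Delta$ with $\|\Delta\|_2=1$ and
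\[
1\ge\operatorname{Re}\langle\Delta,\proj\psi\rangle\ge\frac\epsilon2\|\Delta\|_1+\sqrt V\,\mu,\qquad
\mu=\sup_{O\in\mathcal K}\operatorname{Re}\langle\Delta,O\rangle\ge0 .
\]
Hence $\|\Delta\|_1\le2/\epsilon$ and $\mu^2<1/V$. We will contradict the second inequality.

\subsection{Conditioning and the Choice of Axes}
This step uses the chain-rule argument of Brand\~ao and Harrow~\cite{BH}. View $\Delta$ as a pure state on two $n$-qubit registers $\mathsf L$ and $\mathsf R$. Its Schmidt coefficients are its singular values $\lambda_i$. By Jensen's inequality, the entropy of $\mathsf R$ is
\[
2\sum_i\lambda_i^2\ln(1/\lambda_i)\le2\ln\|\Delta\|_1\le2\ell .
\]

Let $W_j$ be the six-valued record of a random Pauli measurement of the qubit $\mathsf L_j$. The mutual information between these classical records and $\mathsf R$ is at most the entropy of $\mathsf R$. Apply the chain rule along $m$ distinct random indices. One of the $m$ terms has expectation at most $2\ell/m$, so there is a set $J$ with $|J|<m$ such that
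\begin{equation}\label{eq:info}
\frac1{n-|J|}\sum_{j\notin J}I(W_j:\mathsf R_j\mid W_J)\le\frac1{n-|J|}\sum_{j\notin J}I(W_j:\mathsf R\mid W_J)\le\frac{2\ell}m .
\end{equation}

For a value $w$ of $W_J$, let $P_w$ be the observed projector and put $\Delta_w=P_w\Delta$. The probability of $w$ is $p_w=3^{-|J|}\|\Delta_w\|_2^2$, and we consider only $p_w>0$. For $j\notin J$, let $\Omega_j^w$ be the marginal of the normalized state $\Delta_w$ on $\mathsf L_j\mathsf R_j$. Let $\Xi_j^w$ be $\Omega_j^w$ minus the product of its two marginals.

We can write $\Xi_j^w=\frac12\sum_{i=1}^3\sigma_i\otimes B_i$, so $\|\Xi_j^w\|_1\le\sum_i\|B_i\|_1$. After $\mathsf L_j$ is measured, the trace norm becomes $\frac13\sum_i\|B_i\|_1$. The quantum Pinsker inequality bounds this by $\sqrt{2I(W_j:\mathsf R_j\mid W_J=w)}$. By~\eqref{eq:info} and concavity of the square root,
\begin{equation}\label{eq:corr}
\sum_wp_w\sum_{j\notin J}\|\Xi_j^w\|_1\le6n\sqrt{\ell/m}.
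\end{equation}

Fix $w$. On the qubits in $J$ use the six bases of Theorem~\ref{thm:six}, with dominating form $\frac32\,\mathrm{id}$. On each $j\notin J$ use Lemma~\ref{lem:aniso} for $\Omega_j^w$. Let $H_w$ be the tensor product of these forms, and put
\[
O=H_w^{-1}\Delta_w,\qquad Q_w=\langle\Delta_w,H_w^{-1}\Delta_w\rangle .
\]
Left multiplication by $P_w$ is an orthogonal projection that commutes with $H_w$, so $\langle\Delta,O\rangle=Q_w$. Also $\langle O,H_wO\rangle=Q_w$, so Lemma~\ref{lem:tensor} gives $O/\sqrt{Q_w}\in\mathcal K$. Therefore $\mu^2\ge Q_w$.

Jensen's inequality for the spectral measure of $\ln H_w$ in the state $\Delta_w$, followed by Lemma~\ref{lem:aniso}, gives
\[
\mu^2\ge Q_w\ge3^{|J|}p_w\Big(\frac23\Big)^{|J|}\kappa^{-n}\exp\Big(-\frac15\sum_{j\notin J}\|\Xi_j^w\|_1\Big).
\]
Sum this over the at most $6^{|J|}$ values of $w$. By convexity of the exponential and~\eqref{eq:corr},
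\[
\mu^2\ge3^{-|J|}\kappa^{-n}\exp\Big(-\tfrac65\,n\sqrt{\ell/m}\Big)\ge\frac1V .
\]
This contradiction proves Theorem~\ref{thm:aware}. \qed

\end{document}
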